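# A Complete Criterion for Value of Information in Insoluble Decision Problems with Action Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

An observation is material if withholding it from a decision lowers the best attainable expected utility. For soluble graphs, it is known exactly when the causal structure rules this out. We settle the question for graphs with *action recall*, in which each decision observes all earlier decisions but chance variables may be observed and forgotten in any pattern. For finite models with one outcome variable, we give a polynomial-time criterion that is sound and complete for the materiality of chance observations. It needs no solubility assumption, and allows any number of decisions and unobserved confounders. All the observations that it rejects can be dropped together, and all the others are material in a single model. We also show, using a three-decision graph without action recall, that the criterion of Lee and Bareinboim is incomplete.

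## 1 Introduction

The causal structure of a decision problem can reveal that an observation is worthless before any probabilities are specified. Consider a hidden state $W$, a noisy reading $Z$ of that state, and a second state $V$. An adviser $X_1$ sends a message to an operator $X_2$, whose action affects the outcome $Y$:
$$V\to Y,\qquad W\to Y,\qquad W\to Z,\qquad X_1\to X_2\to Y .$$
Suppose that the adviser observes $V,W,Z$ and the operator observes $W,Z$. Then neither needs $Z$, because they could agree in advance on a way to simulate it from $W$. Now suppose that the operator no longer observes $W$. The reading may then be useful to the operator. It may also be useful to the adviser, who knows both states but can give better advice by knowing what the operator will see.

A *graphical criterion* makes such deductions from the graph alone. These criteria reduce the space of policies that must be searched. They are also used to ask whether an optimal agent could need a sensitive attribute or an overseer's instruction (Everitt et al., 2021). A criterion is *complete* if every observation that it retains is material in some compatible model.

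Van Merwijk et al. (2022) proved completeness for soluble graphs, where nothing of importance is forgotten. Both graphs above are insoluble. For insoluble graphs, Carey, Lee and Evans (2024) proved materiality under a strong condition on every context, and left the search for a complete criterion open. They identified an obstacle that they call *superimposition*: when an observation is withheld, a policy may encode it in other decisions and so recover it.

This paper gives a complete criterion when every decision sees all of its predecessors, so that every action is available for such encoding. The setting describes an agent that keeps a log of its actions but not of its inputs. It also describes a team whose members act in public and in turn, on private information. The main work is to construct a model in which no encoding can replace a withheld observation.

Section 2 gives the setup and Section 3 reviews earlier criteria. Section 4 states and proves the main result, with two proofs deferred to appendices. Section 5 considers graphs without action recall, and Section 6 concludes.

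## 2 Setup

### 2.1 Graphs and models

A *graph* $\mathcal G$ is a finite DAG whose vertices are chance variables, decisions $X_1,\dots,X_k$, and an outcome $Y$ with no children. The parents of a decision are its *contexts*. This is the scoped graph of Lee and Bareinboim (2020), with each unobserved confounder drawn as a chance vertex that no decision observes.

A *model* gives every vertex, including every decision, a finite domain. The domain of $Y$ consists of real numbers. Each non-decision $V$ has an equation $V=f_V(\mathrm{Pa}(V),\varepsilon_V)$, where the noise variables $\varepsilon_V$ are independent and take finitely many values.

A *policy* gives each decision a distribution conditional on its contexts. The maximum of $\mathbb E[Y]$ over policies is the *maximum expected utility* (MEU). Since $\mathbb E[Y]$ is affine in each decision rule, some deterministic policy attains it.

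**Definition 1 (Materiality).** A context $Z$ is *material* for $X_i$ in a model if deleting the edge $Z\to X_i$ strictly lowers the MEU.

### 2.2 Action recall

**Definition 2 (Action recall).** A graph has *action recall* if $X_j\to X_i$ is an edge whenever $j<i$.

We write $O_i$ for the set of chance parents of $X_i$, and call its members *observations*. No relation between the sets $O_i$ is assumed. For a chance vertex $C$, the set $\mathrm{Fa}(C)$ consists of $C$ and its chance parents. The action taken at $X_i$ is $a_i$, and $a_{<i}$ lists the earlier actions. Bitwise XOR is $\oplus$, and $[\![P]\!]$ is the indicator of $P$.

## 3 Review of graphical criteria for materiality

### 3.1 Single-decision and soluble settings

With one decision $X$, a context can be material exactly when $X$ is an ancestor of $Y$ and the context is d-connected to $Y$ given $X$ and its other contexts (Lee and Bareinboim, 2020; Everitt et al., 2021).

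With several decisions, one can repeatedly delete contexts that fail this test (Nilsson and Lauritzen, 2000). Van Merwijk et al. (2022) showed that this procedure is complete for chance observations in soluble graphs. Their construction makes a decision report a value by showing it only the corresponding entry of a hidden random table. We use the same device below.

### 3.2 Insoluble settings

Repeated deletion is incomplete in insoluble graphs. In our first example it retains both edges out of $Z$, because of the active paths $Z\to X_2\to Y$ and $Z\to X_1\gets V\to Y$.

Lee and Bareinboim (2020, Theorem 2) give a stronger sound criterion, based on fixing random quantities at favourable values. Our soundness proof also uses this idea. Milch and Koller (2008) identify sets of observations that can be ignored jointly in games. Their guarantee concerns equilibria, whereas materiality concerns global optima.

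The closest work is that of Carey et al. (2024). Their theorem requires every chance context to have a path to $Y$ that remains active given all decisions and all other contexts. It therefore says nothing about our second example, where the adviser's observation of $W$ blocks $Z\gets W\to Y$.

In decentralised control, sharing past actions is called *control sharing*. With continuous actions, controllers can embed their observations in their actions at arbitrarily small cost (Sandell and Athans, 1974). Mahajan (2013) identifies dispensable information for a class of coupled subsystems with control sharing. These results concern particular models rather than arbitrary graphs.

## 4 Main result

### 4.1 Theorem statement and proof overview

The criterion grows a set $A$ of *active* decision indices and sets $R_i\subseteq O_i$ of *required* observations. The following notions refer to the current values of these sets.

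**Definition 3 (Routes).** A chance vertex is *live* if it has a directed path of chance vertices, possibly of length zero, to a parent of $Y$ or to a member of some $R_j$. Two distinct chance vertices are *linked* if they both lie in some $R_j$, or both lie in $\mathrm{Fa}(C)$ for a live $C$.

An *$i$-route* is a sequence of distinct chance vertices $v_0,\dots,v_r$, with $r\ge0$, such that:

- $v_0$ is a parent of $Y$, or lies in $R_m$ for some $m>i$;
- for each $t\geq1$, either $v_{t-1}\to v_t$ is an edge or the two vertices are linked;
- none of $v_0,\dots,v_{r-1}$ lies in $O_i$.

The route is *hidden* if also $v_r\notin O_i$.

Requiring distinct vertices loses nothing, since loops can be cut out.

**Definition 4 (The criterion).** Start with $A$ and all $R_i$ empty. Apply these rules until nothing changes.

1. If $X_j$ is a parent of $Y$ or of a live vertex, add $j$ to $A$.
2. If $i\in A$, $j<i$, and a hidden $i$-route ends in $O_j$, add $j$ to $A$.
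3. If $i\in A$ and an $i$-route ends at $Z\in O_i$, add $Z$ to $R_i$.

Rule 1 finds decisions that can act on something useful. Rule 2 finds decisions that have something useful to tell a later decision. The rules are monotone, so their order does not affect the result. There are at most $k+\sum_i|O_i|$ additions, each found by graph search, so the computation takes polynomial time.

**Theorem 5.** *Let $\mathcal G$ have action recall, and let $A,R_1,\dots,R_k$ be given by Definition 4.*

*(a) Every model has an optimal policy in which each inactive decision is constant, and each active $X_i$ depends only on $R_i$ and earlier decisions.*

*(b) There is a model in which, for every $i$, every $Z\in R_i$ is material for $X_i$.*

*In particular, an observation $Z\in O_i$ is material for $X_i$ in some model if and only if $Z\in R_i$.*

It follows that a set of observation edges can be deleted without loss in every model exactly when none of them is required. The theorem covers all no-forgetting graphs, although it does not cover every soluble graph or every graph treated by Carey et al.

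In the first example of the introduction, the rules give $R_2=\{W\}$ and $R_1=\{V,W\}$. In the second, they give $R_2=\{Z\}$ and then $R_1=\{V,W,Z\}$.

The rules may have to revisit a decision many times. Take $Y\gets C_1\to C_2\to\cdots\to C_r$, and let $X_1$ and $X_2$ both be parents of $Y$. Let $X_1$ observe the odd-numbered vertices and $X_2$ the even-numbered ones, as in the electronic mail game of Rubinstein (1989). First $C_1$ enters $R_1$ and $C_2$ enters $R_2$. The 1-route $C_2,C_3$ then adds $C_3$, the 2-route $C_1,C_3,C_4$ adds $C_4$, and so on. Every observation is required.

We prove the theorem in four stages:

- Section 4.2 treats soundness, which is part (a).
- Section 4.3 extracts a ranked collection of paths from the rules.
- Section 4.4 uses these paths to build a model with MEU equal to $1$.
- Section 4.5 shows that this value is unattainable if any required observation is withheld.

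### 4.2 Soundness

**Lemma 6.** *Theorem 5(a) holds.*

The noise of non-live vertices can be fixed at its best value. After that, consider a connected group of live vertices that $R_i$ cuts off from all hidden $i$-routes. Its values can be simulated from $R_i$ and the earlier actions. Any later decision that uses the group can be given the same simulated values, so coordination between decisions is preserved. The randomness of the simulation can then be fixed as well. Appendix A gives the proof.

### 4.3 The paths used in the construction

For part (b), we may assume that $A$ is nonempty. Give each inactive decision a one-point domain and disregard it. After renumbering, $A=\{1,\dots,k\}$. We call $(Z,i)$ a *pair* if $Z\in R_i$.

Run the rules one addition at a time. The *rank* of an addition is its position in the run, written $\rho(j)$ for a decision and $\rho(Z,i)$ for a pair. Record a reason for each addition.

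- For a pair $(Z,i)$, record an $i$-route ending at $Z$. Note that $\rho(i)<\rho(Z,i)$.
- If $j$ was added by Rule 1, call it *direct*. Record a *control path*, which is directed, starts at $X_j$, and continues through chance vertices. It ends at a parent of $Y$, possibly $X_j$ itself, or at the vertex of a recorded pair $(Z,m)$ of smaller rank. In the latter case $m>j$, by acyclicity.
- If $j$ was added by Rule 2, call it *indirect*. Record its *listener* $L(j)>j$, with $\rho(L(j))<\rho(j)$, and a hidden $L(j)$-route ending in $O_j$.

A recorded route takes the rank of its addition. It was a route before that addition was made, so it can be justified using only pairs of smaller rank. If an $i$-route does not start in $\mathrm{Pa}(Y)$, record such a *starting pair* $(v_0,m)$ with $m>i$. For each step that is not an edge $v_{t-1}\to v_t$, record one of the following:

- a decision $j$ for which $(v_{t-1},j)$ and $(v_t,j)$ are pairs of smaller rank; or
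- a vertex $C$ with $v_{t-1},v_t\in\mathrm{Fa}(C)$, and a directed path of chance vertices from $C$ to a parent of $Y$ or to the vertex of a pair $(Z',j)$ of smaller rank.

### 4.4 The model

#### 4.4.1 Three obstacles

For each pair $(Z,i)$, we would like to send a random string along its route and require $X_i$ to report it. There are three obstacles.

First, a route need not be directed, so its vertices cannot always copy one another. We let them guess. If a guess is wrong, the decision-maker receives full utility on proving that it was wrong. Materiality will come from the event that all guesses are right.

Second, a policy might falsely claim that a guess was wrong. We require evidence in the style of Lamport's (1979) signatures: each bit has two passwords, and a decision is shown only the password for the bit's actual value. Earlier decisions may know both, so we make each password much longer than all earlier actions combined.

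Third, an indirect decision may reach $Y$ only through later decisions, whose longer actions could replace its message. We authenticate the message with a random affine map, as in Wegman and Carter (1981). The authentication string fills the messages of all intermediate decisions that can see the map. They then have no room to supply the missing part of a forgery.

#### 4.4.2 The chance variables

Let $n$ be large and put $\lambda_i=n^{4^i}$. All asymptotic notation refers to $n\to\infty$ with $\mathcal G$ fixed. The action $a_i$ has three parts:

- a *header* of $n$ bits;
- a *body* $y_i$ of $\lambda_i^2$ bits;
- a *tail* $t_i$ of $\lambda_i^3$ bits.

Call $x_i=(y_i,t_i)$ the *message*, and a list $(x_1,\dots,x_k)$ a *transcript*. Put $u_i=(x_{<i},y_i)$. The length $\ell_i$ of $a_{<i}$ satisfies $\ell_i=O(\lambda_i^{3/4})$.

The value of each chance vertex is a list of bits, which we say that it *displays*. These bits come from three constructions.

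**Secrets.** A secret $s$ has a length and a recorded route $v_0,\dots,v_r$, whose rank it shares. Its *original* $s^0$ is uniform noise at $v_0$. If $v_{t-1}\to v_t$ is an edge, put $s^t=s^{t-1}$. Otherwise $s^t$ is fresh uniform noise at $v_t$, called a *guess*. The vertex $v_t$ displays $s^t$, with one exception. A *password* is a secret with a condition $\beta=b$, where $\beta$ is a bit already displayed at $v_r$. For a password, $v_r$ displays $s^r$ if the condition holds, and zeros otherwise.

**Alarms.** For each guessed step, each position in the secret, and each $c\in\{0,1\}$, form the test
$$\text{“at this position, $v_{t-1}$ displays $c$ and $v_t$ displays $1-c$”.}$$
At the last step of a password, add the conjunct $\beta=b$. The test becomes an alarm as follows.

- If a decision $j$ was recorded for the step, the test itself is an alarm *owned* by $j$.
- If a vertex $C$ was recorded, it displays the truth value of the test, and this bit is copied along the recorded path. The alarm is the statement that the last copy equals $1$. It is *automatic* if the path ends at a parent of $Y$. Otherwise it is owned by $j$, where $(Z',j)$ is the recorded pair.

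An alarm *rings* when its statement is true, and it has the rank of its secret. An owned alarm prescribes the values of at most three bits, all observed by its owner.

**Certificates.** A certificate is attached to a bit $\beta$ at a vertex $Z$. If $Z\in\mathrm{Pa}(Y)$, the certificate is *read*, and nothing more is created. Otherwise it is created *through* a pair $(Z,i)$. As long as the route of that pair has length zero, replace the pair by the route's starting pair. Each replacement raises the decision index and lowers the rank. The final index $i$ is the *signer*. On the route of the final pair, create two passwords $p_0,p_1$ of length $\lambda_i$, with conditions $\beta=0$ and $\beta=1$.

**Definition 7 (Chance variables of the model).** Begin with the following objects.

1. For each pair $(Z,i)$, create a secret of length $\lambda_i$ on its route, called its *challenge*.
2. For each direct $j$, copy $x_j$ along its control path. Create a certificate for each bit of the last copy, through the recorded pair if the certificate is not read.
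3. For each indirect $j$, create a secret $\kappa_j$ on its route, called its *key*. Put
$$B_j=\{m: j<m<L(j)\text{ and }O_m\text{ meets this route}\}.$$
The key lists the coefficients of an affine map over $\mathbb F_2$. Its input has the length of $u_j$, and its output has the length of $(t_j,(x_m)_{m\in B_j})$.

Whenever a secret is created, also create:

- its alarms;
- a certificate for each bit of its original, through the route's starting pair unless it is read;
- a certificate for each bit of each of its owned alarms, through the pair formed by that bit's vertex and the owner, unless it is read.

Certificates created for different purposes are distinct, even when they concern the same bit.

Every password created on behalf of a secret has smaller rank than that secret. The recursion therefore has bounded depth, and creates polynomially many objects in $n$. Each bit depends only on its vertex's noise, the vertex's parents, and bits previously created at that vertex. So these definitions give valid structural equations.

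#### 4.4.3 The outcome

Add a default alarm $\top$, which has owner $1$, infinite rank and no bits, and always rings. Order the owned alarms by rank, breaking ties arbitrarily. For large $n$, a header can name any of them.

For an alarm $\alpha$ with owner $o$, put
$$T_\alpha=\{m\ge o:\rho(m)<\operatorname{rank}(\alpha)\}.$$
Let $D_\alpha$ be the smallest set of certificates that contains:

- those for the bits of $\alpha$, or, if $\alpha=\top$, those for the originals of all challenges;
- those for the copy of $x_j$ for each direct $j\in T_\alpha$, and those for the original of $\kappa_j$ for each indirect $j\in T_\alpha$;
- along with each signed certificate, those for the originals of its two passwords.

Say that a password or challenge created on the route of a pair $(Z,i)$ *belongs to* $i$.

**Lemma 8.** *The following hold for every owned alarm $\alpha$.*

*(i) Every signer in $D_\alpha$ lies in $T_\alpha$, as does $L(j)$ for every indirect $j\in T_\alpha$. Every secret whose original is certified in $D_\alpha$ has smaller rank than $\alpha$.*

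*(ii) A signed certificate for the copy of $x_i$, or for the original of a password or challenge belonging to $i$, has signer greater than $i$. One for the original of $\kappa_j$ has signer greater than $L(j)$.*

*(iii) The number of certificates in $D_\alpha$ with signer $m$ is $o(\lambda_m)$.*

*Proof.* By induction on the definition of $D_\alpha$, each signed certificate is created through a pair $(Z,i)$ with $i\ge o$ and rank below that of $\alpha$. Replacement preserves both properties. Together with $\rho(i)<\rho(Z,i)$ and $\rho(L(j))<\rho(j)$, this gives (i).

Part (ii) follows from the indices of starting pairs and of the pairs at the ends of control paths.

For (iii), use induction on $m$ and part (ii). At most three certificates come from $\alpha$. Earlier messages and challenges contribute $O(\ell_m)$. Passwords belonging to an index $i<m$ contribute $o(\lambda_i^2)$. A key with $L(j)<m$ contributes $O(\ell_{L(j)}^2)=O(\lambda_{m-1}^{3/2})$. Each of these is $o(\lambda_m)$. ∎

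A *claim* for $\alpha$ assigns a value to each certificate in $D_\alpha$. It thus specifies claimed passwords, keys and copies of messages, and claimed challenges if $\alpha=\top$.

Given a claim, the *packet* $P_m$ has one field for each certificate in $D_\alpha$ with signer $m$. The field holds the claimed password $p_b$, where $b$ is the value claimed for that certificate. If $\alpha=\top$, the packet also has a field for each claimed challenge belonging to $m$. By Lemma 8(iii), we can pad $P_m$ with zeros to length $\lambda_m^2$.

For $m\in B_j$, let $\kappa_{j,m}(u_j)$ be the part of $\kappa_j(u_j)$ corresponding to $x_m$. Let $\kappa_{j,j}(u_j)$ be a zero body followed by the part corresponding to $t_j$. For $m\ge o$, consider the equation
$$x_m=\big(P_m,\langle x_{<m}\rangle\big)\ \oplus\bigoplus_{\substack{j\in T_\alpha\text{ indirect}\\ m\in B_j\cup\{j\}}}\kappa_{j,m}(u_j),\tag{$E_m$}$$
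where $\langle x_{<m}\rangle$ is $x_{<m}$ padded to length $\lambda_m^3$. Given the earlier messages, this equation determines first $y_m$ and then $t_m$.

**Definition 9 (Outcome).** An owned alarm $\alpha$, a claim for it, and a transcript $\hat x$ form an *accepting triple* if:

1. the claim is correct on every read certificate;
2. the values claimed for the bits of $\alpha$ make it ring;
3. the claimed copy of $x_j$ equals $\hat x_j$ for every direct $j\in T_\alpha$;
4. under the claim, $\hat x$ satisfies $(E_m)$ for every $m\ge o$.

Set $Y=1$ if an automatic alarm rings or an accepting triple exists. Otherwise set $Y=0$.

Only condition 1 refers to actual values, so $Y$ is a function of its parents. The transcript $\hat x$ need not be the one that was played.

**Lemma 10.** *Some policy achieves $Y=1$ surely.*

*Proof.* Let $X_m$ select the first alarm among $\top$, the alarms named in earlier headers, and the ringing alarms that it owns. It names this alarm in its header. It then follows $(E_m)$ for that alarm, using the passwords, challenges and keys displayed in $O_m$. By construction, each one that it needs is displayed there.

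If an automatic alarm rings, then $Y=1$. Otherwise, let $\alpha$ be the first owned alarm that rings in the resulting play. Headers name only ringing alarms, so the owner of $\alpha$ and all later decisions select $\alpha$.

No alarm of smaller rank rings. Hence, for each secret of smaller rank, every displayed copy equals the original, apart from passwords replaced by zeros because their conditions fail. By Lemma 8(i), this covers every secret used in the equations for $\alpha$. So $\alpha$, the correct claim and the actual transcript form an accepting triple. ∎

### 4.5 Proving materiality

From now on, condition on the event that every guess equals the original of its secret. This event has positive probability. Given it, the originals remain independent and uniform. Write $\omega$ for the list of originals.

**Lemma 11.** *Under this conditioning, the following hold for all actions.*

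*(i) No alarm other than $\top$ rings.*

*(ii) The value of a chance vertex $v$ is a function of the actions of its decision ancestors and the originals of the secrets whose routes contain $v$.*

*(iii) If a password's route ends at $v$ and its condition fails, then changing that password, with the actions held fixed, does not change the value of $v$.*

*Proof.* All copies of a secret agree, so every test is false. This gives (i). A bit at $v$ is therefore a zero, a copy of an action bit, or a bit of a secret whose route contains $v$. In the last case, it may be replaced by zero according to a previously created bit at $v$. Induction on the order of creation gives (ii) and (iii). ∎

Fix a pair $(Z_*,i_*)$ and a deterministic policy whose rule at $X_{i_*}$ ignores $Z_*$. All actions are now functions of $\omega$. We will show that the policy can obtain $Y=1$ only by reporting a secret on behalf of a decision that has not seen it.

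A *target* is a triple $(\alpha,d,\eta)$, with an associated event $N$, of one of two kinds:

- $\eta$ is a password of a certificate in $D_\alpha$ with signer $d$, and $N$ is the event that the password's condition fails;
- $\alpha=\top$, $d=i_*$, and $\eta$ is the challenge of $(Z_*,i_*)$, with $N$ the sure event.

In both cases, $\eta$ has length $\lambda_d$ and has an associated field in $P_d$. Its route meets $O_d$ only at the last vertex.

For a transcript $\hat x$, the *reference claim* assigns the ringing values to the bits of $\alpha$, the values in $\omega$ to originals, and $\hat x_j$ to the copy of $x_j$. Let $\mathcal T(\omega)$ be the set of transcripts $\hat x$ that satisfy, under their reference claim:

- **(T1)** the equation $(E_m)$, for every $m>d$;
- **(T2)** the tail part of $(E_d)$;
- **(T3)** after the key terms of $(E_d)$ are removed from $\hat y_d$, the field of $\eta$ holds the original of $\eta$.

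The target is *hit* if $N$ holds and some $\hat x\in\mathcal T(\omega)$ has $\hat x_e=x_e$ for every direct $e\in T_\alpha$ with $e\ge d$. Here $x_e$ is the message actually played.

**Lemma 12 (Targets are rarely hit).** *Each target is hit with probability at most $2^{-\Omega(n)}$, uniformly over targets and policies.*

The proof follows the chain $d,L(d),L(L(d)),\dots$ until it reaches a direct decision. If the target is often hit, that decision can often reconstruct the beginning of a transcript in $\mathcal T(\omega)$. The keys force this ability back along the chain to $X_d$, which could then predict $\eta$. But the actions before $X_d$ are too short to convey $\eta$. Appendix B gives the details.

*Proof of Theorem 5.* Part (a) is Lemma 6.

For part (b), suppose that $Y=1$ under the fixed policy. By Lemma 11(i), there is an accepting triple, with alarm $\alpha$ and transcript $\hat x$.

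If its claim is entirely correct, then $\alpha$ rings, so $\alpha=\top$. The transcript $\hat x$ then shows that the challenge target is hit.

Otherwise, some signed certificate has an incorrect claimed value $b$. Choose one with the largest signer $d$. All read certificates, and all those with signer greater than $d$, are correct. By Lemma 8(ii), the claim is therefore correct about:

- the passwords and challenges belonging to any $m\ge d$;
- the keys occurring in $(E_m)$ for any $m\ge d$;
- the copy of $x_e$ for every direct $e\in T_\alpha$ with $e\ge d$.

Together with conditions 2 and 3 of Definition 9, this shows that the claim and the reference claim give the same packets for $m>d$. So $\hat x$ satisfies (T1) and (T2). The field of the chosen certificate holds the true password $p_b$, which gives (T3). The condition of $p_b$ fails, because $b$ is incorrect. Also $\hat x_e=x_e$ for the direct decisions just listed. Hence $(\alpha,d,p_b)$ is hit.

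There are polynomially many targets. By Lemma 12, the conditional probability of $Y=1$ is less than $1$ for large $n$. The bound is uniform, so one value of $n$ serves for all pairs $(Z_*,i_*)$ and all policies. The conditioning event has positive probability, so deleting any required observation makes the MEU less than $1$. By Lemma 10, the MEU before deletion is $1$. ∎

## 5 Toward graphs without action recall

Carey et al. (2024) ask whether the criterion of Lee and Bareinboim is complete for arbitrary graphs. The following graph, which lacks only the edge $X_1\to X_3$ needed for action recall, shows that it is not.

We use one hypothesis of that criterion, called condition (I) by Carey et al. To remove a chance context $Z$ from $X$, the criterion needs a set of decisions $\mathbf X'\ni X$ and a set of contexts $\mathbf C'\not\ni Z$. A new parent $\pi_X$ of $X$ must be d-separated from $Y$ given $\lceil\mathbf X'\cup\mathbf C'\rceil$. The closure $\lceil\cdot\rceil$ adds only decisions.

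**Proposition 13.** *Consider the graph with edges*
$$V\to X_1\to X_2\to X_3\to Y,\qquad V\to Y,\qquad Z\to X_1,X_2,X_3,Y.$$
*The observation $Z$ is immaterial for $X_2$ in every model, but the criterion of Lee and Bareinboim cannot establish this. No other context can soundly be removed first.*

*Proof.* Take an optimal deterministic policy $(\pi_1,\pi_2,\pi_3)$. If $X_1$ has at least as many actions as $X_2$, let $X_1$ send a code for $\pi_2(\pi_1(v,z),z)$, and let $X_2$ decode it. Otherwise, let $X_2$ send a code for $a_1$, and let $X_3$ play $\pi_3(\pi_2(a_1,z),z)$. In both cases $X_2$ ignores $Z$, and the parents of $Y$ take the same values as before.

The path $\pi_{X_2}\to X_2\gets Z\to Y$ is active for every permitted choice of $\mathbf X'$ and $\mathbf C'$, so condition (I) fails. The single-decision tests also fail, since $Z\to Y$ and $X_2$ is an ancestor of $Y$.

Finally, let $V$ be two uniform bits and $Z$ one uniform bit. Let $X_1$ and $X_2$ be binary, and put $Y=[\![X_3=(Z,V[Z])]\!]$. The MEU is $1$. Deleting an edge of $V\to X_1\to X_2\to X_3$ makes $X_3$ independent of $V$. Deleting $Z\to X_3$ leaves a deterministic $X_3$ at most two values. Deleting $Z\to X_1$ forces two values of $V$ to give the same message. Each deletion lowers the MEU. ∎

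Here the replacement policy depends on the relative sizes of two action sets. Any complete criterion for all graphs would have to account for such comparisons.

## 6 Conclusion

In graphs with action recall, three graphical rules determine exactly which chance observations can be material. The rules also give the unique smallest set of observation edges that suffices for optimality in every model. For this class, superimposition can be defeated, although every earlier action is available to carry information.

As in earlier completeness theorems, our construction chooses the domains of the variables. It does not decide materiality for prescribed action sets. We have also not characterised the value of remembering an individual past decision, since deleting that edge destroys action recall.

## A Proof of Lemma 6

All notions here refer to the final sets of Definition 4. Let $\mathcal L$ be the set of live vertices. It contains every $R_i$ and every vertex that is linked to another. Each parent of $Y$, or of a live vertex, is live or is an active decision.

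For $i\in A$, let $H_i$ be the set of endpoints of hidden $i$-routes. Then $H_i\cap O_i=\emptyset$. Since no rule adds anything further, we have:

- **(F1)** The chance parents of $Y$, and the sets $R_m$ for $m\ge i$, lie in $H_i\cup R_i$.
- **(F2)** If $v\in H_i$, then every chance child of $v$, and every vertex linked to $v$, lies in $H_i\cup R_i$.
- **(F3)** If $j<i$ and $O_j$ meets $H_i$, then $j\in A$.

**Step 1: eliminating non-live vertices and inactive decisions.** Take an optimal deterministic policy. Fix the noise of all non-live chance vertices at a value that maximises the conditional expected utility. Substitute their equations, and the rules of inactive decisions, into the rules of active decisions.

Each active $X_i$ now has a rule $\sigma_i$. Its arguments are earlier active decisions and some live vertices. Each such vertex $v$ has a directed path to $X_i$ whose interior consists of non-live chance vertices and inactive decisions.

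We claim that $v\notin H_i$. Otherwise, follow this path from $v$. By (F3), an interior vertex following a member of $H_i$ cannot be an inactive decision. It is therefore a non-live chance vertex, and (F2) puts it in $H_i$. Continuing, we reach a member of $H_i\cap O_i$, a contradiction.

Let $\mathbf v$ range over assignments to $\mathcal L$, and $\mathbf a$ over actions of the active decisions. Define
$$J(\sigma)=\sum_{\mathbf v,\mathbf a}\mathbb E[Y\mid\mathrm{pa}_Y]\ \prod_{C\in\mathcal L}P(v_C\mid\mathrm{pa}_C)\ \prod_{i\in A}[\![a_i=\sigma_i(\mathbf v,a_{<i})]\!].$$
By independence of the noise, our rules have $J(\sigma)\ge\mathrm{MEU}$. We will modify them without decreasing $J$, while maintaining that no $\sigma_m$ has an argument in $H_m$.

**Step 2: eliminating the remaining unrequired arguments.** Treat the indices $i\in A$ in increasing order. Assume that, for active $j<i$, all chance arguments of $\sigma_j$ lie in $R_j$.

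Let $K$ be a connected component of $\mathcal L\setminus(H_i\cup R_i)$ under the linking relation. Let $\partial K$ be the set of vertices outside $K$ that are linked to it. By (F2), $\partial K\subseteq R_i$. By (F1), the utility factor does not involve $K$.

Let $w$ be the product of the factors $P(v_C\mid\mathrm{pa}_C)$ with $\mathrm{Fa}(C)\cap K\neq\emptyset$, and the indicators for those $j<i$ with $R_j\cap K\ne\emptyset$. Its chance arguments lie in $K\cup\partial K$.

Moreover, $w$ involves no $a_m$ with $m\ge i$. To see this, suppose that a live $C$ is a child of such an $X_m$. A path witnessing that $C$ is live consists of descendants of $X_i$. By acyclicity, it avoids $O_i$ and ends in $\mathrm{Pa}(Y)$ or in some $R_{m'}$ with $m'>i$. Its reversal is a hidden $i$-route. So $C\in H_i$, and (F2) shows that $\mathrm{Fa}(C)$ misses $K$.

Put $z=(\mathbf v_{\partial K},a_{<i})$. We can write
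$$w=\bar w(z)\,q(\mathbf v_K\mid z),$$
where $q$ is a conditional distribution, chosen arbitrarily when $\bar w(z)=0$. Draw a random function $g$ by sampling $g(z)\sim q(\cdot\mid z)$ for each $z$. Form $\sigma^g$ by substituting $g(z)$ for $\mathbf v_K$ in every $\sigma_m$ with $m\ge i$.

In $J(\sigma^g)$, the variable $\mathbf v_K$ occurs only in $w$, which sums to $\bar w(z)$. Averaging over $g$ restores the factor $q$. Hence $\mathbb E_gJ(\sigma^g)=J(\sigma)$, and we can choose $g$ with $J(\sigma^g)\ge J(\sigma)$.

It remains to check the maintained property. Suppose that $\sigma_m$, with $m\ge i$, had an argument in $K$. That argument is not in $H_m$. By (F1), $K$ misses $R_m$. If $H_m$ met $K\cup\partial K$, then (F2) and connectedness would put all of $K$ in $H_m$, a contradiction. So the new chance arguments, which lie in $\partial K$, are outside $H_m$.

Once every component has been treated, all chance arguments of $\sigma_i$ lie in $R_i$. Later stages leave $\sigma_i$ unchanged. At the end, give the inactive decisions constant rules. This yields a policy of the required form, with expected utility $J(\sigma)\ge\mathrm{MEU}$. ∎

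## B Proof of Lemma 12

Call a quantity *negligible* if it is at most $2^{-\Omega(n)}$, with constants depending only on $\mathcal G$.

Fix a target $(\alpha,d,\eta)$. Put $i_0=d$, and put $i_{q+1}=L(i_q)$ as long as $i_q$ is indirect. The chain ends at a direct decision $i_s=e$. By Lemma 8(i), it lies in $T_\alpha$.

Put $\eta_0=\eta$ and $\eta_{q+1}=\kappa_{i_q}$, and define
$$I_q=(\omega\text{ with }\eta_q\text{ omitted},\ a_{<i_q}).$$
On the event $N$, the action $a_{i_q}$ is a function of $I_q$. For $q>0$, this follows from Lemma 11(ii), because a key's route avoids its listener's observations. For $q=0$, it follows from Lemma 11(ii) together with either Lemma 11(iii) or the assumption that $X_{i_*}$ ignores $Z_*$.

Say that a function $g$ of $I_q$ *succeeds* at $\omega$ if $N$ holds and $g(I_q)=\hat u_{i_q}$ for some $\hat x\in\mathcal T(\omega)$. Let $f_q$ be the greatest probability of success. Allowing $g$ to use independent randomness does not increase $f_q$.

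**Step 1: the target is hit with probability at most $f_s$ plus a negligible term.** Suppose that it is hit, with transcript $\hat x$. Then $I_s$ determines $\hat x_e=x_e$. It also contains every key occurring in $(E_e)$, since the omitted secret is either not a key or is a key whose listener is $e$.

By (T1) or (T2), the tail part of $(E_e)$ holds. As $e$ is direct, it expresses $\hat t_e$ as a function of $\hat x_{<e}$ and the keys.

Consider two distinct values of $\hat x_{<e}$. If they give the same input to every key in this equation, their tails differ because of the term $\langle\hat x_{<e}\rangle$. Otherwise, the XOR of their tails is uniform over the choice of keys. So the function is injective except with probability at most $2^{2\ell_e-\lambda_e^3}$. Whenever it is injective, we recover $\hat u_e$ from $I_s$.

**Step 2: for $q<s$, $f_{q+1}^2$ is at most $f_q$ plus a negligible term.** We use two correlated runs, in the manner of the forking argument of Pointcheval and Stern (2000).

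Write $i=i_q$ and $\kappa=\kappa_i$, and let $g$ attain $f_{q+1}$. Draw $\omega$, and then draw $\omega'$ independently from the conditional distribution given $I_q(\omega)$. By Jensen's inequality, $g$ succeeds in both runs with probability at least $f_{q+1}^2$.

Each output of $g$ begins with a string of the length of $u_i$, which we call its *prefix*. Consider the rule that, given $I_q$, draws $\omega'$ and returns the prefix of the output of $g$ at $\omega'$. This rule succeeds at $\omega$ whenever $g$ succeeds there and the two prefixes agree. It therefore suffices to show that the following event has negligible probability:
$$\Delta=\{g\text{ succeeds in both runs, }I_q(\omega)=I_q(\omega'),\text{ and the prefixes differ}\}.$$

First consider the simpler distribution $Q$, in which $\omega'$ is obtained from $\omega$ by redrawing $\eta_q$ uniformly. Fix all originals in both runs except their common key $\kappa$, which remains uniform. Let $M$ be the total length of the messages $x_m$ with $m\in B_i$.

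Fix a possible value $h$ of $a_{\le i}$. By Lemma 11(ii), a decision strictly between $i$ and $L(i)$ that is outside $B_i$ acts as a function of earlier actions and the fixed originals. Thus $I_{q+1}$ is determined by $h$ and the actions of the members of $B_i$. In each run, the output of $g$ consequently lies in a list of at most $2^{kn+M}$ strings. The two lists depend on $h$, but not on $\kappa$.

A successful output satisfies the tail part of $(E_i)$, and $(E_m)$ for all $m\in B_i$. By Lemma 8(ii), the reference packets in these equations depend only on that output and on originals other than $\kappa$. So, for any fixed string in either list, the equations prescribe all $\lambda_i^3+M$ bits of the value of $\kappa$ at its prefix. A uniformly random affine map takes independent uniform values at two distinct inputs.

On $\Delta$, the event $N$ holds in both runs and $I_q$ agrees, so the runs have the same value $h$ of $a_{\le i}$. A union bound over $h$ and over one string from each list gives
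$$Q(\Delta)\le 2^{\ell_i+n+\lambda_i^2+\lambda_i^3}\cdot2^{2(kn+M)}\cdot2^{-2(\lambda_i^3+M)}=2^{-(1-o(1))\lambda_i^3}.$$

We now return to the original distribution of the two runs. Given all originals other than $\eta_q$, let $p(\cdot)$ be the distribution of $a_{<i}$. The density with respect to $Q$ is
$$\varphi=\frac{[\![a_{<i}(\omega)=a_{<i}(\omega')]\!]}{p(a_{<i}(\omega))}.$$
Each value in the support of $p$ contributes $1$ to the conditional second moment of $\varphi$, so $\mathbb E_Q\varphi^2\le2^{\ell_i}$. By Cauchy–Schwarz, the probability of $\Delta$ is at most $(2^{\ell_i}Q(\Delta))^{1/2}$, which is negligible.

**Step 3: $f_0$ is negligible.** By (T3), a successful output and the keys determine the original of $\eta$. That original is uniform on $\lambda_d$ bits and independent of the other originals. The remaining part of $I_0$ is $a_{<d}$, which takes at most $2^{\ell_d}$ values. Hence $f_0\le2^{\ell_d-\lambda_d}$.

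Applying Step 2 at most $k$ times shows that $f_s$ is negligible. Step 1 completes the proof. ∎
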